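# Deep ReLU Networks on Manifolds: Exact Certificates in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple manifold problem asks when a deep ReLU network, trained by gradient descent on samples from two disjoint $k$-dimensional submanifolds of the unit sphere in $\mathbb R^d$, classifies every point of both correctly. Existing solutions cover only curves, and for general curves they need a depth exponential in the geometric parameters. The obstacle is the construction of a certificate, a function of small $L^2$ norm that the Neural Tangent Kernel (NTK) maps close to the labels. We construct exact certificates for every dimension $k\ge1$ and every depth $L\ge1$. If the manifolds are regular at scale $\tau$ and have covering number of order $V$ at that scale, the norm of the certificate is $O(V^\varepsilon/\sigma)$ times that of the labels. Here $\sigma\asymp\tau^{k-1}\min\{1,L\tau\}^2$ for $k\ge2$, $\sigma\asymp\log(1+L^2\tau^2)$ for $k=1$, and $\varepsilon$ tends to zero as more derivatives are controlled. The bound does not depend on $d$ and is sharp in the worst case up to the factor $V^\varepsilon$. We deduce that, in every fixed dimension $k$, gradient descent separates the manifolds with logarithmic depth and polynomial width, sample size and running time.

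## 1 Introduction

Buchanan et al. (2021) proposed the multiple manifold problem as a model of learning from low-dimensional data. A probability measure $\mu$ is supported on the union $M$ of two disjoint $k$-dimensional submanifolds $M_+,M_-$ of the unit sphere in $\mathbb R^d$, with labels $f_\star=\pm1$ on $M_\pm$. A randomly initialized ReLU network of depth $L$ is trained by gradient descent on the square loss over a finite sample. The goal is to find conditions, in terms of the intrinsic geometry of $M$, under which the trained network has the right sign at *every* point of $M$. For $k=1$, they reduced this to a question about the limiting NTK $K$ of Jacot et al. (2018). Given a locally constant $\zeta$, one needs a function $g$, with $L^2(\mu)$ norm bounded as $L$ grows, such that $\int K(\cdot,y)g(y)\,d\mu(y)$ is within $O(1/L)$ of $\zeta$. Such a $g$ is called a certificate.

Buchanan et al. (2021) found certificates for a pair of coaxial circles. Wang et al. (2021) found them for arbitrary pairs of smooth closed curves. Their result requires a depth exponential both in the product of length and curvature and in the clover number, which counts how often the curves return near a point. Their training guarantee uses $L^{10}$ samples. We know of no certificate construction for $k\ge2$.

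In a separate line of work, Bietti and Bach (2021) and Chen and Xu (2021) identified the function space of the NTK at fixed depth, Murray et al. (2023) studied its Taylor coefficients, and Fuselier and Wright (2012) described restrictions of Sobolev kernels to submanifolds. These results do not give the uniformity in depth, ambient dimension and geometry that the problem requires. The dependence of the kernel entries on depth was quantified by Buchanan et al. (2021) and Wang et al. (2021), and by Terjék and González-Sánchez (2025) in terms of inverse cosine distances.

We solve the certificate problem for all $k$ and remove the exponential depth requirement. In Proposition 3 we determine the slope of $K$ uniformly in depth, and in Proposition 4 we convert this into bounds on its Taylor coefficients. Proposition 5 shows that a monomial $\langle x,y\rangle^p$ of high degree acts on $M$ like a heat kernel, which lets us invert the high-degree part of $K$ in Proposition 6. The low-degree part carries the interactions between distant pieces of $M$ and need not be small. It is positive semidefinite, however, and this is enough to absorb it by a variational argument in Theorem 7. Theorem 13 then gives the training guarantee.

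Notation is fixed in §2, the results are stated and proved in §3, and §4 describes what remains open.

### 1.1 Contributions

We obtain

- exact certificates in every intrinsic dimension and at every depth, with bounds free of the ambient dimension,
- for curves, the norm bound of Wang et al. (2021) at polynomial rather than exponential depth,
- a lower bound showing that our dependence on depth and scale is sharp, and
- a guarantee that gradient descent on a finite network separates manifolds of any dimension.

## 2 Preliminaries

Fix an integer $k\ge1$ and an even integer $m\ge k+3$, and put $\varepsilon=(k+1)/m$. The letters $C,c$ denote positive constants that depend only on $k$ and $m$ and may change from line to line. We write $F\asymp G$ if $cG\le F\le CG$.

On a compact Riemannian manifold $M$, we write $dy$ for the volume measure, $\nabla$ for the covariant derivative and $\Delta\le0$ for the Laplace–Beltrami operator. Functions of $\Delta$ are defined by the spectral theorem. Euclidean and Hilbert–Schmidt norms are denoted by $|\cdot|$. The norm of $L^2(M,dy)$ and the corresponding operator norm are denoted by $\|\cdot\|$. A kernel $A$ is identified with the operator $Ah=\int A(\cdot,y)h(y)\,dy$. If $A$ is continuous and positive semidefinite with reproducing kernel Hilbert space (RKHS) $\mathcal H_A$, then for $h\in L^2$ and $f\in\mathcal H_A$,

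$$
Ah\in\mathcal H_A,\qquad \langle Ah,f\rangle_{\mathcal H_A}=\int hf,\qquad \|f\|^2\le\|A\|\,\|f\|_{\mathcal H_A}^2. \tag{1}
$$

We use Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007). We also use the following consequence of Chatterjee (2005). If the covariance matrices of centered Gaussian vectors $X,Y\in\mathbb R^q$ differ entrywise by at most $\xi$, then

$$
\big|\mathbb E\max_i|X_i|-\mathbb E\max_i|Y_i|\big|\le C\sqrt{\xi\log(2q)}. \tag{2}
$$

## 3 Certificates and Separation in Every Dimension

The geometry enters through one length scale and the volume.

**Definition 1 (Regularity at scale $\tau$).** Let $M=M_+\cup M_-$ be a disjoint union of two smooth compact $k$-dimensional submanifolds, without boundary and not necessarily connected, of the unit sphere in $\mathbb R^d$. As in Wang et al. (2021), assume $\langle x,y\rangle\ge0$ on $M\times M$. Let $\iota:M\to\mathbb R^d$ be the inclusion and $P_x$ the orthogonal projection onto $T_xM$. We call $M$ *regular at scale* $\tau\in(0,1]$ if

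$$
|(I-P_x)(x-y)|\le\frac{|x-y|^2}{2\tau}\quad(x,y\in M),\qquad |\nabla^j\iota|\le\tau^{1-j}\quad(2\le j\le m).
$$

We put $V=2+\operatorname{vol}(M)/\tau^k$ and assume that $\mu$ has a density $\rho\ge\rho_{\min}>0$.

Every such $M$ is regular at some scale. The first inequality says that the reach of $M$ is at least $\tau$ (Federer, 1959, Theorem 4.18). It implies that distinct components are at distance at least $2\tau$, and that

$$
\operatorname{vol}\{y\in M:|x-y|\le s\}\asymp s^k\qquad(x\in M,\ s\le\tau/4) \tag{3}
$$

(Niyogi et al., 2008; Aamari and Levrard, 2018). In particular, for $u\le1$, $M$ has a $u\tau$-net of size at most $CVu^{-k}$.

**Definition 2 (Limiting kernels).** Let $\kappa(z)=\frac1\pi\big(\sqrt{1-z^2}+(\pi-\arccos z)z\big)$, $z_0=z$ and $z_{\ell+1}=\kappa(z_\ell)$. For $\gamma\in\{0,1\}$, define

$$
K(z)=\sum_{\ell=0}^{L-1}z_\ell^{\gamma}\prod_{j=\ell}^{L-1}\kappa'(z_j),\qquad K(x,y)=K(\langle x,y\rangle).
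$$

Up to a factor of half the width, $\gamma=1$ gives the limiting NTK of Buchanan et al. (2021), and $\gamma=0$ gives the simplified kernel for which Wang et al. (2021) pose the certificate problem. We treat both together. Since $\kappa'(z)=1-\frac1\pi\arccos z$ and $\kappa''(z)=\frac1\pi(1-z^2)^{-1/2}$, the Taylor coefficients of $\kappa$ are nonnegative. Hence

$$
K(z)=\sum_{p\ge0}c_pz^p,\qquad c_p\ge0,\qquad\sum_pc_p=L.
$$

Our bounds depend on depth through the increasing function

$$
\sigma(r)=\int_0^rs^k\min\{L,s^{-1}\}^2\,ds\asymp
\begin{cases}\log(1+L^2r^2)&k=1,\\ r^{k-1}\min\{1,Lr\}^2&k\ge2.\end{cases}
$$

A change of variables gives

$$
\sigma(r/b)\ge b^{-(k+1)}\sigma(r)\qquad(b\ge1). \tag{4}
$$

**Proposition 3 (Slope of the kernel).** For all $L\ge1$ and $\psi\in(0,\pi/3]$,

$$
K'(\cos\psi)\asymp\psi^{-1}\min\{L,\psi^{-1}\}^2.
$$

Moreover, let $y_\ell=\sum_{i=0}^{\ell}z_i^\gamma\prod_{j=i}^{\ell-1}\kappa'(z_j)$. At $z=0$ and for $\ell\ge1$, we have $y_\ell\ge c\ell$ and $1-z_\ell^2\le C\ell^{-2}$.

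*Proof.* Let $z=\cos\psi$ with $\psi\in(0,\pi/2]$. Write $z_\ell=\cos\psi_\ell$, $\chi_\ell=\kappa'(z_\ell)\in[\frac12,1]$ and $w_\ell=1/\sin(\psi_\ell/2)\ge\sqrt2$. The expansion of the inverse cosine distance map in Terjék and González-Sánchez (2025, Proposition 12), specialized to the ReLU, gives

$$
0\le w_{\ell+1}-w_\ell-\frac2{3\pi}\le\frac C{w_\ell}.
$$

Thus $w_\ell\asymp w_0+\ell$, which proves the bound on $1-z_\ell^2$. Since $\chi_\ell=1-2/(\pi w_\ell)+O(w_\ell^{-3})$, we have $\log\big(\chi_\ell w_{\ell+1}^3/w_\ell^3\big)=O(w_\ell^{-2})$. These errors have a bounded sum, so

$$
\prod_{j=i}^{\ell-1}\chi_j\asymp(w_i/w_\ell)^3 .
$$

Each term of $y_\ell$ lies in $[0,1]$. If $\ell\ge1$ or $\psi\le\pi/3$, the terms with $i\ge\ell/2$ are at least $c$, because $z_i\ge1/\pi$. In these cases $y_\ell\asymp\ell+1$.

Finally, $dz_\ell/dz=\prod_{j<\ell}\chi_j$ and $\kappa''(z_\ell)\asymp w_\ell$. For $\psi\le\pi/3$ the product rule gives

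$$
K'(z)=\sum_{\ell<L}\big(\kappa''(z_\ell)y_\ell+\gamma\chi_\ell\big)\prod_{j<L,\ j\ne\ell}\chi_j
\asymp\frac{w_0^3}{w_L^3}\sum_{\ell<L}(\ell+1)w_\ell\asymp\frac{w_0^3L^2}{(w_0+L)^2}.
$$

As $w_0\asymp\psi^{-1}$, this is the claim. ∎

The coefficients are nonnegative, so a Tauberian argument of the dominated variation type (de Haan and Stadtmüller, 1985) recovers their size from the slope.

**Proposition 4 (Taylor coefficients).** For all $L\ge1$ and $r\in(0,1]$,

$$
\sum_{p>r^{-2}}c_pp^{-k/2}\asymp\sigma(r),\qquad\sum_{p\le r^{-2}}pc_p\le Cr^{-k-2}\sigma(r).
$$

*Proof.* Let $\beta(Q)=Q^{1/2}\min\{Q,L^2\}$, so that $b^{1/2}\beta(Q)\le\beta(bQ)\le b^{3/2}\beta(Q)$ for $b\ge1$. Proposition 3 at $z=e^{-1/Q}$ gives

$$
\sum_ppc_pe^{-p/Q}\asymp\beta(Q)\qquad(Q\ge2).
$$

Hence $\sum_{p\le Q}pc_p\le C\beta(Q)$ for all $Q\ge1$. This proves the second claim, because $\sigma(r)\ge cr^{k+2}\beta(r^{-2})$.

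Now use the displayed estimate at $bQ$, with $b\ge2$ and $Q\ge1$. The terms with $p\le Q$ contribute at most $Cb^{-1/2}\beta(bQ)$. Those with $p>b^2Q$ contribute at most $e^{-b/2}\sum_ppc_pe^{-p/(2bQ)}\le Ce^{-b/2}\beta(bQ)$. For a large enough constant $b$, it follows that $\sum_{Q<p\le b^2Q}pc_p\asymp\beta(Q)$. Therefore

$$
\sum_{Q<p\le b^2Q}c_pp^{-k/2}\asymp Q^{-1-k/2}\beta(Q)\asymp\sigma(Q^{-1/2})-\sigma(Q^{-1/2}/b).
$$

Summing over $Q=b^{2j}r^{-2}$ for $j\ge0$ proves the first claim. ∎

Localized kernels on a submanifold are known to approximate its heat kernel (Coifman and Lafon, 2006; Belkin and Niyogi, 2008). We need a version that also controls derivatives of the error, with constants independent of $d$. The proof uses the classical parametrix method (Rosenberg, 1997).

**Proposition 5 (Monomials and the heat semigroup).** Let $H_t(x,y)=(4\pi t)^{-k/2}\langle x,y\rangle^{1/(2t)}$. There is a constant $c_1>0$ such that, for $0<t\le c_1\tau^2/\log V$,

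$$
\|H_t\|\le C,\qquad\big\|(1-t\Delta)^{(k+1)/2}(H_t-e^{t\Delta})\big\|\le C\sqrt t/\tau.
$$

*Proof.* Put $s=\sqrt t$ and $p=1/(2t)$. For small $c_1$ we have $s\le\tau$, $p\ge2m$ and

$$
\sup_x\int s^{-k}e^{-|x-y|^2/(16t)}\,dy\le C. \tag{5}
$$

Indeed, the region $|x-y|\le\tau/4$ is controlled by (3), and the rest contributes at most $V(\tau/s)^ke^{-\tau^2/(256t)}\le C$. Since $0\le\langle x,y\rangle^p\le e^{-|x-y|^2/(4t)}$, the Schur test gives $\|H_t\|\le C$.

Fix $y$ and define the following functions of $x$:

$$
q=\tfrac12|x-y|^2=1-\langle x,y\rangle,\qquad\nu=(I-P_x)(x-y),\qquad b=\langle\Delta\iota(x),x-y\rangle.
$$

Then $|\nabla q|^2=2q-|\nu|^2$ and $\Delta q=k+b$. Using $\partial_t=-2p^2\partial_p$, the defect $R_t=(\partial_t-\Delta_x)H_t$ equals

$$
R_t=(4\pi t)^{-k/2}(1-q)^{p-2}\Big[p^2\big(q^2G(q)+|\nu|^2\big)+p\big(kq(1-q)+2q-|\nu|^2+(1-q)b\big)\Big].
$$

Here $G(q)=-2q^{-2}\big((1-q)^2\log(1-q)+q\big)$ is smooth on $[0,1)$ and satisfies $|G^{(i)}(q)|\le C(1-q)^{-i}$ for $i\le m$.

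Say that $F$ has *order* $\alpha$ if $|\nabla^jF(x)|\le Cs^{\alpha-j}(1+|x-y|/s)^C$ for $0\le j\le m-2$. Orders add under products. By Definition 1 and $s\le\tau$, the function $x-y$ has order 1 and $\tau\Delta\iota$ has order 0. Hence $q$ has order 2 and $\tau b$ has order 1.

The projection $P$ is a contraction of $\nabla\iota\otimes\nabla\iota$, so $|\nabla^jP|\le C\tau^{-j}$ for $j<m$. We also have $|\nu|\le|x-y|^2/(2\tau)$ and $\nabla\nu=-(\nabla P)(x-y)$. Hence $\tau\nu$ has order 2. Since $p=1/(2s^2)$ and $s\le\tau\le1$, every term in the square bracket, apart from the factor $G(q)$, is $\tau^{-1}$ times a function of order $-1$.

For $i\le m-2$, the $i$th derivatives in $q$ of $(1-q)^{p-2}$ and $(1-q)^{p-2}G(q)$ are bounded by $Cp^ie^{-pq/2}$. The chain and product rules now give

$$
|\nabla_x^jR_t(x,y)|\le C\tau^{-1}s^{-1-j}\,s^{-k}e^{-|x-y|^2/(16t)}\qquad(0\le j\le m-2).
$$

Let $J=m/2-1\ge(k+1)/2$. By (5) and the Schur test, $\|(1-t\Delta)^JR_t\|\le C/(\tau\sqrt t)$.

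The kernels $H_u$ form an approximate identity as $u\to0$, so Duhamel's formula holds on continuous functions and, by density, on $L^2$:

$$
H_t-e^{t\Delta}=\int_0^te^{(t-u)\Delta}R_u\,du.
$$

For $0<u<t$ and $\lambda\ge0$ we have $(1+t\lambda)^Je^{-(t-u)\lambda}\le C(1+u\lambda)^J$. After applying $(1-t\Delta)^J$, the integrand therefore has norm at most $C/(\tau\sqrt u)$. Integration finishes the proof. ∎

We split the kernel at degree $r^{-2}$:

$$
K=K_\le+K_>,\qquad K_>(x,y)=\sum_{p>r^{-2}}c_p\langle x,y\rangle^p,\qquad r=\frac{c_2\tau}{\sqrt{\log V}}.
$$

The constant $c_2$ is fixed in the next proof. It is small enough that $r\le\tau$ and that Proposition 5 applies for $t\le r^2$.

**Proposition 6 (Inverting the high-degree part).** We have $\|K_>\|\le C\sigma(r)$. For every smooth $f$ there is $h\in L^2$ with $K_>h=f$ and

$$
\|h\|\le\frac C{\sigma(s)}\big\|(1-s^2\Delta)^{(k+1)/2}f\big\|\qquad\text{for all }s\in(0,r].
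$$

*Proof.* All sums are over $p>r^{-2}$. With $b_p=c_p(2\pi/p)^{k/2}$ we have $K_>=\sum b_pH_{1/(2p)}$. Propositions 4 and 5 give the first claim.

Let $A=\sum b_pe^{\Delta/(2p)}=a(-\Delta)$, where $a(\lambda)=\sum b_pe^{-\lambda/(2p)}$. For $s\le r$, keep only the terms with $p>s^{-2}+\lambda$. Proposition 4 and (4) give

$$
a(\lambda)\ge c\,\sigma\big(s(1+s^2\lambda)^{-1/2}\big)\ge c\,\sigma(s)(1+s^2\lambda)^{-(k+1)/2}. \tag{6}
$$

Define $E=\sum b_pA^{-1}\big(H_{1/(2p)}-e^{\Delta/(2p)}\big)$. Bound its $p$th term using (6) with $s=p^{-1/2}$ and Proposition 5. Grouping the terms with $4^jr^{-2}<p\le4^{j+1}r^{-2}$, we obtain

$$
\|E\|\le\frac C\tau\sum\frac{b_p\,p^{-1/2}}{\sigma(p^{-1/2})}
\le\frac C\tau\sum_{j\ge0}2^{-j}r\,\frac{\sigma(2^{-j}r)}{\sigma(2^{-j-1}r)}\le\frac{Cr}\tau.
$$

The constant here does not depend on $c_2$, so we can choose $c_2$ to make $\|E\|\le\frac12$. Since $K_>=A(I+E)$, the function $h=(I+E)^{-1}A^{-1}f$ solves $K_>h=f$. The equality holds everywhere because both sides are continuous. The bound on $\|h\|$ follows from (6). ∎

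To restore the low-degree part, we use the minimal decomposition of a function in a sum of two RKHSs (Aronszajn, 1950).

**Theorem 7 (Exact certificates).** Let $M$ be regular at scale $\tau$, and let $L\ge1$ and $\gamma\in\{0,1\}$. For every smooth $\zeta:M\to\mathbb R$ there is $h\in L^2$ such that $Kh=\zeta$ on $M$ and

$$
\|h\|\le\frac{CV^\varepsilon}{\sigma(\tau)}\big\|(1-\tau^2\Delta)^{m/2}\zeta\big\|.
$$

In particular, if $\zeta$ is locally constant, then $g=h/\rho$ satisfies

$$
\int K(\cdot,y)g(y)\,d\mu(y)=\zeta,\qquad\|g\|_{L^2(\mu)}\le\frac{CV^\varepsilon}{\rho_{\min}\,\sigma(\tau)}\|\zeta\|_{L^2(\mu)}.
$$

If $k=1$ and $L\ge CV\tau^{-2}$, both bounds also hold with $V^\varepsilon/\sigma(\tau)$ replaced by $1/\log L$.

*Proof.* Normalize $\|(1-\tau^2\Delta)^{m/2}\zeta\|=1$. Let $\mathcal H_>$ and $\mathcal H_\le$ be the RKHSs of $K_>$ and $K_\le$ on $M$. By Proposition 6 and (1), every smooth function belongs to $\mathcal H_>$, and $\|\zeta\|_{\mathcal H_>}^2\le C/\sigma(r)$. The space $\mathcal H_\le$ is finite-dimensional and consists of restrictions of polynomials, so it is contained in $\mathcal H_>$. Let $\phi$ minimize

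$$
\|\zeta-\phi\|_{\mathcal H_>}^2+\|\phi\|_{\mathcal H_\le}^2\qquad\text{over }\phi\in\mathcal H_\le .
$$

The function $f=\zeta-\phi$ is smooth, so Proposition 6 provides $h$ with $K_>h=f$. For every $v\in\mathcal H_\le$, the first-order condition and (1) give

$$
\langle\phi,v\rangle_{\mathcal H_\le}=\langle f,v\rangle_{\mathcal H_>}=\int hv.
$$

Taking $v=K_\le(\cdot,x)$ shows that $\phi=K_\le h$. Hence $Kh=\phi+f=\zeta$.

It remains to estimate $f$. Comparing the minimizer with the zero function, and using (1) with $\|K_>\|\le C\sigma(r)$, we get

$$
\|\phi\|_{\mathcal H_\le}^2\le C/\sigma(r),\qquad\|f\|\le C. \tag{7}
$$

With $q(x,y)=\frac12|x-y|^2$, the reproducing property yields

$$
|\Delta^{m/2}\phi(x)|^2\le\|\phi\|_{\mathcal H_\le}^2\sum_{1\le p\le r^{-2}}c_p\,\Delta_x^{m/2}\Delta_y^{m/2}(1-q)^p\Big|_{y=x}.
$$

On the diagonal, $q$ and its first derivatives vanish. Its derivatives of total order $j\ge2$, with at most $m$ in each variable, are bounded there by $C\tau^{2-j}$. By the chain rule, the derivative of $(1-q)^p$ above is at most

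$$
C\sum_{i=1}^mp^i\tau^{2i-2m}\le Cp\,r^{2-2m},
$$

where we used $p\le r^{-2}$ and $r\le\tau$. Proposition 4 and (7) now give $|r^m\Delta^{m/2}\phi|^2\le Cr^{-k}$ on $M$. Consequently

$$
\|(1-r^2\Delta)^{m/2}f\|\le C\Gamma,\qquad\Gamma=\big(1+\operatorname{vol}(M)r^{-k}\big)^{1/2}\le CV^{1/2}(\log V)^{k/4}. \tag{8}
$$

Hölder's inequality for the spectral measure of $f$ interpolates between (7) and (8), giving $\|(1-r^2\Delta)^{(k+1)/2}f\|\le C\Gamma^\varepsilon$. Proposition 6 with $s=r$, together with (4), then yields

$$
\|h\|\le\frac{C\Gamma^\varepsilon}{\sigma(r)}\le\frac{C\Gamma^\varepsilon(\log V)^{(k+1)/2}}{\sigma(\tau)}\le\frac{CV^\varepsilon}{\sigma(\tau)}.
$$

For $k=1$ we may instead take $s=r\Gamma^{-1/2}$. Then $\|(1-s^2\Delta)f\|\le C$ by (7) and (8). If $L\ge CV\tau^{-2}$, then $L\ge s^{-2}$, and so $\sigma(s)\ge\log(Ls)\ge\frac12\log L$.

The bounds on $g$ follow from $\Delta\zeta=0$, $\|g\|_{L^2(\mu)}^2\le\|h\|^2/\rho_{\min}$ and $\|\zeta\|^2\le\|\zeta\|_{L^2(\mu)}^2/\rho_{\min}$. ∎

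**Remark 8 (Curves).** Take $k=1$ and $m=4$, so that all constants are absolute. The last claim of Theorem 7 is then the norm bound of Wang et al. (2021), in our normalization of the kernel. It now holds with zero residual, at a depth polynomial in the length and in $1/\tau$, and without any condition on the clover number.

**Proposition 9 (Sharpness).** For every $\tau\le c$ and every integer $J\ge1$, there is an $M$, regular at scale $\tau$ and with $V\asymp J$, that has the following property. For every $L$, its components can be labeled so that $Kh=f_\star$ implies $\|h\|\ge c\|f_\star\|/\sigma(\tau)$.

*Proof.* Take $J$ pairs of round $k$-spheres of a common radius $C\tau$, with all spheres at mutual distance at least $2\tau$ and each pair of angular diameter at most $\psi_*=C'\tau\le\pi/3$. For large $d$ they fit in a spherical cap of angular radius $\pi/4$. If the radius constant is large enough, their union is regular at scale $\tau$.

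Let $\zeta_i$ be $+1$ and $-1$ on the two spheres of the $i$th pair and zero elsewhere. As $\int\zeta_i=0$, we may subtract $K(\cos\psi_*)$ from the kernel in $\langle\zeta_i,K\zeta_i\rangle$. By Proposition 3,

$$
0\le K(\cos\psi)-K(\cos\psi_*)\le C\int_\psi^{\psi_*}\min\{L,s^{-1}\}^2\,ds\qquad(\psi\le\psi_*).
$$

The part of a pair within angle $s$ of a given point has volume at most $Cs^k$. Fubini's theorem and (4) therefore give $\langle\zeta_i,K\zeta_i\rangle\le C\sigma(\tau)\|\zeta_i\|^2$. By averaging over independent signs, some $f_\star=\sum_i\pm\zeta_i$ satisfies $\langle f_\star,Kf_\star\rangle\le C\sigma(\tau)\|f_\star\|^2$. If $Kh=f_\star$, then

$$
\|f_\star\|^4=\langle f_\star,Kh\rangle^2\le\langle f_\star,Kf_\star\rangle\langle h,Kh\rangle\le C\sigma(\tau)\|f_\star\|^3\|h\|.\qquad∎
$$

We now turn to training, and take $\gamma=1$ from here on.

**Definition 10 (Network and gradient descent).** The network of width $n$ is

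$$
\alpha^0(x)=x,\qquad\alpha^\ell(x)=\sqrt{2/n}\,\max\{W^\ell\alpha^{\ell-1}(x),0\}\in\mathbb R^n,\qquad f_\theta(x)=W^{L+1}\alpha^L(x).
$$

The parameter $\theta=(W^1,\dots,W^{L+1})$ is initialized at $\theta_0$ with independent standard Gaussian entries. Given independent samples $x_1,\dots,x_N\sim\mu$, we iterate

$$
\theta_{j+1}=\theta_j-\frac\eta N\sum_{i=1}^N\big(f_{\theta_j}(x_i)-f_\star(x_i)\big)\,\Pi\nabla_\theta f_{\theta_j}(x_i).
$$

Here $\nabla_\theta$ is computed by backpropagation, and $\Pi$ multiplies the last layer by $2/n$ and fixes the others.

In the variables $\sqrt{2/n}\,W^1,\dots,\sqrt{2/n}\,W^L,W^{L+1}$, this is plain gradient descent with step $2\eta/n$, as in Buchanan et al. (2021). We quote the following pointwise estimates from Arora et al. (2019, Theorem 3.1 and Appendices E–F), whose perturbation bound builds on Allen-Zhu et al. (2019, Theorem 5). We do not need the value of the exponent.

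**Proposition 11 (Finite width; Arora et al., 2019).** There is an absolute constant $A_0$ with the following property. Let $x,y$ be unit vectors, $R\ge1$, $\xi,\delta\in(0,\frac12)$ and $n\ge(LR\xi^{-1}\log(1/\delta))^{A_0}$. Write $z_L=z_L(\langle x,y\rangle)$. With probability at least $1-\delta$,

$$
|\langle\alpha^L(x),\alpha^L(y)\rangle-z_L|\le\xi,\qquad|\langle\nabla_\theta f_{\theta_0}(x),\nabla_\theta f_{\theta_0}(y)\rangle-K(x,y)-z_L|\le\xi
$$

at initialization, and $|\nabla_\theta f_\theta(x)-\nabla_\theta f_{\theta_0}(x)|\le\xi$ whenever $|\theta-\theta_0|\le R$.

Training must also remove the random initial function, whose limiting covariance is $z_L$. This function is not smooth, so Theorem 7 does not apply to it. We control it using depth instead.

**Proposition 12 (The NTK dominates the initial covariance).** For $L\ge2$, the Taylor coefficients of $CL^{-2}K(z)-(z_L(z)-z_L(0))$ are nonnegative.

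*Proof.* Write $\succeq$ for coefficientwise comparison. Let $q=z_{L-1}(0)\ge1/\pi$ and $v=z_{L-1}-q\succeq0$. By Proposition 3, $1-q^2\le CL^{-2}$ and

$$
K=y_{L-1}\kappa'(z_{L-1})\succeq cL\,\kappa'(q+v).
$$

We claim that $\kappa^{(j+1)}(q)\ge cL\kappa^{(j)}(q)$ for all $j\ge1$. For $j=1$, this follows from $\kappa''(q)\ge cL$ and $\kappa'\le1$. For $j\ge2$, differentiate the identity $\kappa'''(z)=\kappa''(z)z/(1-z^2)$ a total of $j-2$ times. All Leibniz terms are nonnegative at $q$, so $\kappa^{(j+1)}(q)\ge\kappa^{(j)}(q)q/(1-q^2)$, which proves the claim. Expanding in powers of $v$ now gives $\kappa'(q+v)\succeq cL(\kappa(q+v)-\kappa(q))=cL(z_L-z_L(0))$. ∎

**Theorem 13 (Gradient descent separates the manifolds).** There are an absolute constant $A$ and a constant $C_*=C_*(k,m)$ with the following property. Let $M$ be regular at scale $\tau$, let $\delta\in(0,\frac12)$, and put $B=V^\varepsilon/(\rho_{\min}\sigma(\tau))$. Run $S$ steps with $\eta\le1/L$, and write $T=\eta S$. Suppose that

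$$
L\ge C_*\log\frac V\delta,\qquad N\ge C_*L^2B^2\log^2\frac1\delta,\qquad T\ge C_*LB^2\log^2\frac1\delta,\qquad n\ge C_*\Big((L+T)\log\frac{NdV}\delta\Big)^A.
$$

Then, with probability at least $1-\delta$,

$$
\sup_{x\in M}|f_{\theta_S}(x)-f_\star(x)|\le\tfrac12 .
$$

In particular, every point of $M$ is classified correctly.

*Proof.* We use fewer than ten events, each failing with probability at most $\delta/10$.

*Step 1: kernel gradient descent.* Let $\|f\|_N^2=\frac1N\sum_if(x_i)^2$ and $K_x=K(\cdot,x)$, and let $\mathcal H$ be the RKHS of $K$. Define

$$
K_Nf=\frac1N\sum_if(x_i)K_{x_i},\qquad\Lambda=(I-\eta K_N)^S.
$$

Since $K(x,x)=L$ and $\eta L\le1$, the operator $I-\eta K_N$ does not increase $\|\cdot\|_N$ and is a self-adjoint contraction on $\mathcal H$. Unrolling the iteration gives $\Lambda f(x)=\int f\,d\nu_x$ for a signed measure $\nu_x$ on $\{x,x_1,\dots,x_N\}$ of total variation at most $1+TL$. By self-adjointness,

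$$
\int K_u\,d\nu_x(u)=\Lambda K_x. \tag{9}
$$

Let $\zeta$ be $f_\star$ or the constant 1. Theorem 7 gives $\zeta=\int g(y)K_y\,d\mu(y)$ with $\|g\|_{L^2(\mu)}\le CB$. In particular $LB\ge c$. Choose $b=\lceil\log_2(10/\delta)\rceil$ disjoint blocks of the sample, each of size $N'=\lfloor N/b\rfloor\ge N/(2b)$. For a block $I$, put $\hat\zeta=\frac1{N'}\sum_{i\in I}g(x_i)K_{x_i}$. By Markov's inequality, with probability at least $\frac12$,

$$
\|\zeta-\hat\zeta\|_{\mathcal H}^2\le\frac{CLB^2}{N'},\qquad\frac1{N'}\sum_{i\in I}g(x_i)^2\le CB^2.
$$

Some block satisfies both, except with probability $\delta/10$. For that block, $\hat\zeta=\frac1N\sum_i\hat g_iK_{x_i}$ with $\frac1N\sum_i\hat g_i^2\le CbB^2$. Since $\lambda(1-\eta\lambda)^{2S}\le1/T$ on $[0,L]$, diagonalizing the Gram matrix gives $\|\Lambda\hat\zeta\|_{\mathcal H}^2\le CbB^2/T$. Therefore

$$
\|\Lambda\zeta\|_\infty\le\sqrt L\,\|\Lambda\zeta\|_{\mathcal H}\le CB\sqrt b\Big(\frac L{\sqrt N}+\sqrt{\frac LT}\Big)\le\frac C{\sqrt{C_*\log(1/\delta)}}. \tag{10}
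$$

This is at most $\frac18$ for large $C_*$. We condition on a sample for which (10) holds for both choices of $\zeta$.

*Step 2: reduction to a net.* Standard bounds on the norms of Gaussian matrices show the following, except with probability $(L+1)e^{-n/2}$. Every $f_\theta$ with $|\theta-\theta_0|\le\sqrt n$ is $C^L\sqrt{nd}$-Lipschitz in $x$. By (3), there is a deterministic net $\mathcal X\subset M$, of mesh at most $\tau$, such that these functions vary by at most $\frac18$ between any point and its nearest net point, and

$$
D:=\log\frac{|\mathcal X|+N}\delta\le C\Big(L+\log\frac{nNdV}\delta\Big).
$$

A point and its nearest net point have the same label, so it suffices to bound the error by $\frac38$ on $\mathcal X$.

Set $R=C(L+T)^2\sqrt D$ with $C$ large, and $\xi=c(L+T)^{-4}D^{-1}$ with $c$ small. For large $A$ and $C_*$, the width assumption gives $R\le\sqrt n$ and $n\ge1/\xi$. It also lets us apply Proposition 11, by a union bound, to all pairs from $\mathcal X\cup\{x_1,\dots,x_N\}$.

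*Step 3: the initial function.* Condition on hidden layers for which the first estimate of Proposition 11 holds for all these pairs. Then $X(x)=\Lambda f_{\theta_0}(x)$, $x\in\mathcal X$, is a centered Gaussian vector. Its covariance is entrywise within $\xi(1+TL)^2$ of that of

$$
Y(x)=\sqrt{z_L(0)}\,Z\,(\Lambda1)(x)+\tilde Y(x).
$$

Here $Z$ is standard Gaussian, and $\tilde Y$ is an independent centered Gaussian vector with covariance $\iint\big(z_L(\langle u,v\rangle)-z_L(0)\big)\,d\nu_x(u)\,d\nu_y(v)$. Proposition 12 and (9) give

$$
\mathbb E\tilde Y(x)^2\le\frac C{L^2}\|K_x\|_{\mathcal H}^2=\frac CL,\qquad
\mathbb E\big(\tilde Y(x)-\tilde Y(y)\big)^2\le\frac C{L^2}\|K_x-K_y\|_{\mathcal H}^2\le C|x-y|.
$$

The last inequality follows by integrating Proposition 3, and from $|K|\le L$ for angles above $\pi/3$. The covering number of $\mathcal X$ at radius $u\le1$ in the metric of $\tilde Y$ is thus at most $CVu^{-2k}$. Dudley's bound gives $\mathbb E\max|\tilde Y|\le C\sqrt{\log(VL)/L}$. By (2) and the Borell–TIS inequality, except with probability $\delta/10$,

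$$
\max_{\mathcal X}|\Lambda f_{\theta_0}|\le C\Big(\|\Lambda1\|_\infty\sqrt{\log(1/\delta)}+\sqrt{\frac{\log(VL/\delta)}L}+(1+TL)\sqrt{\xi D}\Big)\le\frac18. \tag{11}
$$

Gaussian tails also give $\|f_{\theta_0}-f_\star\|_N\le C\sqrt D$, except with probability $\delta/10$.

*Step 4: the finite network.* Let $e_j=f_{\theta_j}-f_\star$, and let $x,y$ range over $\mathcal X$ and the sample. The last-layer gradient is $\alpha^L$, so Proposition 11 gives

$$
\langle\nabla_\theta f_{\theta_0}(x),\Pi\nabla_\theta f_{\theta_0}(y)\rangle=K(x,y)+O(\xi).
$$

On the ball $|\theta-\theta_0|\le R$, the gradients have norm at most $C\sqrt L$. The map $\theta\mapsto f_\theta(x)-\langle\nabla_\theta f_{\theta_0}(x),\theta\rangle$ is $\xi$-Lipschitz there, because it is locally Lipschitz with gradient bounded by $\xi$ almost everywhere. If $\theta_j$ is in the ball, then $|\theta_{j+1}-\theta_j|\le C\eta\sqrt L\|e_j\|_N$. If $\theta_{j+1}$ is also in the ball, then

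$$
|e_{j+1}(x)-(I-\eta K_N)e_j(x)|\le C\eta\xi\sqrt L\,\|e_j\|_N. \tag{12}
$$

By induction, for all $j\le S$,

$$
\|e_j\|_N\le(1+C\eta\xi\sqrt L)^j\|e_0\|_N\le2\|e_0\|_N,\qquad|\theta_j-\theta_0|\le CT\sqrt{LD}\le R.
$$

Each error in (12) is subsequently multiplied by a power of $I-\eta K_N$. On our finite set of points, these powers have norm at most $1+TL$ for the maximum norm. Hence

$$
\max_{\mathcal X}|e_S-\Lambda e_0|\le C(1+TL)T\xi\sqrt{LD}\le\tfrac18.
$$

Since $\Lambda e_0=\Lambda f_{\theta_0}-\Lambda f_\star$, (10) and (11) give $\max_{\mathcal X}|e_S|\le\frac38$, as required. ∎

**Remark 14 (The role of depth).** Theorem 7 and Proposition 9 determine the worst-case norm of an exact certificate up to the factor $V^\varepsilon$. It decreases like $L^{-2}$ until $L\asymp1/\tau$. Beyond that point it levels off for $k\ge2$ and improves only logarithmically for curves. For the uniform distribution, choose $L\asymp\max\{1/\tau,\log(V/\delta)\}$ and $\eta=1/L$. Then $LB\le CV^{1+\varepsilon}\log(V/\delta)$, so $V^{2+2\varepsilon}$ samples and steps suffice up to logarithmic factors. At the smaller depth $L\asymp\log(V/\delta)$, all resources are still polynomial in $V$, $1/\tau$ and $\log(d/\delta)$.

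## 4 Limitations and Future Directions

Theorem 13 is a result about the kernel regime, and we have not tried to reduce the exponent in its width requirement. Its sample size is roughly quadratic in the covering number $V$. On the examples of Proposition 9, an arbitrary learner needs order $V$ samples just to meet every pair of spheres, and we do not know whether gradient descent attains a nearly linear bound. We also do not know whether the factor $V^\varepsilon$ in Theorem 7 can be removed in general, and we have not tracked how the constants grow with $k$ and $m$. The comparison with the heat semigroup uses the absence of a boundary, so manifolds with boundary may call for approximate certificates. Finally, the construction uses the architecture only through the sign of the Taylor coefficients and Proposition 4. It therefore applies to any other dot-product kernel for which the same estimates can be proved.
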